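# The Worst-Case Cost of Incomplete Learning by a Monopolist Facing Deterministic Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist with discount factor $\delta$ sets prices in $[1,H]$ and observes its sales along a fixed, non-increasing demand curve without noise. Aghion, Bolton and Jullien showed that it may stop experimenting before it finds the monopoly price. This paper determines how much it can lose. For fixed $\delta$ and large $H$, the largest ratio over all priors of expected full-information profit to expected long-run profit is of order $\ln H$ if $\delta<1/2$, of order $\ln H/\log^*H$ if $\delta=1/2$, and of order $\ln H/\lambda^{\log^*H}$ if $\delta>1/2$. Here $\log^*$ is the iterated logarithm and $\lambda=\max_{n\ge2}n\delta^{n-1}$ over integers $n$. For $\delta\ge1/2$ this order is attained with smooth demand, but not in a market of identical consumers. If instead $H\ge4$ and $(1-\delta)(1+\ln H)\le1$, the largest ratio exceeds one by an amount of order $(1-\delta)\ln H$.

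JEL Classification: D42, D83.

Key words: incomplete learning, monopoly pricing, discounting, worst-case prior.

## Introduction

A firm that learns about demand from its own sales pays for each experiment today and collects the benefit later. Since Rothschild [1974] and McLennan [1984] it has been understood that such a firm may settle on the wrong price. Aghion, Bolton and Jullien [1988], henceforth ABJ, showed that noise is not needed for this. They give two examples with deterministic demand. In the first, all consumers share one unknown reservation value, so demand is discontinuous. In the second, demand is continuous but profit has two peaks.

How far can these examples be strengthened? The law of demand sets a limit, because a price just below a very profitable price is itself very profitable. We find the limit, up to constant factors. Our measure is the ratio of expected full-information profit to the expected long-run profit of a firm that experiments optimally. Let $\rho(\delta,H)$ be its largest value over all priors when prices lie in $[1,H]$.

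Earlier work gives only part of the answer. Aghion, Bolton, Harris and Jullien [1991] show that with deterministic payoffs there is no long-run loss under analyticity, or under smoothness and quasi-concavity conditions. They also show that the expected loss under a given prior vanishes as $\delta\to1$. Fudenberg and He [2026] make such convergence uniform over the true parameter, for a class of priors in finite problems. For identical consumers, Kleinberg and Leighton [2003] find that cumulative regret over $T$ periods is of order $\log\log T$.

The closest results concern pricing without a prior. Eren and Maglaras [2010] show that one random price guarantees a share $1/(1+\ln H)$ of monopoly profit, with identical consumers as the worst case. This implies $\rho\le1+\ln H$. They, and more generally Bahamou, Besbes and Mouchtaki [2024], also compute guarantees from a given set of demand observations. We know of no earlier determination of the worst-case ratio when the firm chooses its observations one after another and discounts its profits.

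A simple example shows what is at stake. Let $H\ge4$ and $M=\lfloor\log_4H\rfloor$, and suppose that $g=(1-\delta)M/4\le1$. The price $1$ earns $1$. Each of the prices $4,4^2,\dots,4^M$ earns $1/2$, except that with probability $1/2$ one of them, chosen uniformly, earns $1+g$. Demand is constant on each interval $(4^{i-1},4^i]$ and zero above $4^M$. It is non-increasing because $g\le1$.

Until it finds the good price, a pure strategy follows a fixed sequence of prices. Compare it with charging $1$ forever. Each new interval in the sequence contains the good price with prior probability $1/(2M)$, and then brings a gain of at most $g/(1-\delta)$. With probability $1/2$ there is no good price, and the trial loses at least $1/2$. Each trial is therefore worth at most $1/8-1/4<0$. The firm never experiments, and

$$\rho(\delta,H)\ \ge\ 1+g/2\ \ge\ 1+(1-\delta)\ln H/24. \tag{1}$$

We show that this example has the right order for a very patient firm (Theorem 2). One might expect the ratio to keep growing like $\ln H$ as the price range widens. It does so only when $\delta<1/2$. For fixed $\delta$ and large $H$, the orders are as follows.

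| | Identical consumers (Proposition 1) | Arbitrary demand (Theorem 1) |
|---|---|---|
| $\delta<1/2$ | $\ln H$ | $\ln H$ |
| $\delta=1/2$ | $\ln H/\ln\ln H$ | $\ln H/\log^*H$ |
| $\delta>1/2$ | $(\ln H)^{\log_2(1/\delta)}$ | $\ln H/\lambda^{\log^*H}$ |

Here $\log^*H$ is the number of times $\log_2$ must be applied to $H$ to reach a number at most $1$, and $\lambda=\max_{n\ge2}n\delta^{n-1}$.

The last column is the main result. When $\delta\ge1/2$, experimentation improves on the guarantee of a single random price by an unbounded factor. But however patient the firm is, that factor grows more slowly than any fixed iterate of the logarithm.

Section I sets out the model and treats identical consumers. Section II treats arbitrary demand. The main example is constructed in the appendix.

## I. A market of identical consumers

The firm has zero cost and sets a price $P_t\in[1,H]$ at each date $t=0,1,\dots$. Demand $D:[1,H]\to[0,\infty)$ is non-increasing and left-continuous, and is drawn once from a prior. Write $\Pi(P)=PD(P)$, $\Pi^*=\max\Pi$ and $N=\ln H$. We assume that $0<E\Pi^*<\infty$.

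The firm observes $D(P_t)$ and maximizes its *payoff*

$$(1-\delta)\,E\sum_{t\ge0}\delta^t\Pi(P_t),\qquad 0<\delta<1.$$

It may randomize. Upper bounds on payoffs need only be checked for pure strategies.

We begin with a standard fact. Similar arguments appear in Aghion et al. [1991] and in Rosenberg, Solan and Vieille [2009]. Given an optimal strategy, let $R_t=\max_{s<t}\Pi(P_s)$ for $t\ge1$, and let $V_t=(1-\delta)E\sum_{s\ge0}\delta^s\Pi(P_{t+s})$.

**Lemma 1:** *The sequences $E\Pi(P_t)$, $ER_t$ and $V_t$ have a common limit $\Pi_\infty$, and $\Pi_\infty\ge V_0$.*

**Proof:** From date $t$ on, the firm could repeat its best past price. Hence $ER_t\le V_t\le E\sup_sR_s$, and both $ER_t$ and $V_t$ converge to $E\sup_sR_s$. The identity

$$V_t=(1-\delta)E\Pi(P_t)+\delta V_{t+1}$$

shows that $E\Pi(P_t)$ has the same limit. Since $E\Pi(P_t)\le ER_{t+1}\le V_{t+1}$, it also shows that $V_t\le V_{t+1}$. QED

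Formally, $\rho(\delta,H)$ is the supremum of $E\Pi^*/\Pi_\infty$ over all pairs of a prior and a strategy optimal for it. Each of our examples has an optimal strategy. Throughout, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line. The sign $\asymp$ means equality up to such constants for all sufficiently large $H$.

In ABJ's first example, demand is $1$ up to an unknown reservation value $v$ and $0$ above it. Let $\rho_1(\delta,H)$ be the supremum restricted to such markets, with an arbitrary prior on $v\in[1,H]$. Two familiar tools, bisection and the equal-revenue distribution, settle this benchmark.

**Proposition 1:** *Fix $\delta\in(0,1)$ and let $K=\lceil\log_2N\rceil$. Then*

$$\rho_1(\delta,H)\asymp N\Big/\sum_{t=0}^K(2\delta)^t.$$

**Proof:** (a) *Upper bound.* Draw $u$ uniformly from $(0,2^K)$ and search for $\ln v$ by bisecting $[-u,2^{K+1}-u)$. When a midpoint falls outside $[0,N]$, the answer is already known and the firm posts the nearest feasible price.

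For $1\le t\le K$, the position of $\ln v$ in the date-$t$ interval is uniform, and that interval has length $2^{K+1-t}$. So with probability $2^{t-K-1}$ the midpoint lies in $(\ln v-1,\ln v]$, and the firm earns at least $v/e$. Sum over $t$ and apply Lemma 1.

(b) *Lower bound.* Let $M=\lfloor N\rfloor$. Let $\nu$ give probability $\bar ve^{-i}/M$ to $v=e^i$ for $i=1,\dots,M$. The normalizing constant $\bar v$ equals $E_\nu v$. Every price satisfies $P\,\nu(v\ge P)\le2\bar v/M$, and a pure strategy has at most $2^t$ possible prices at date $t$. Its payoff under $\nu$ is therefore at most

$$U=(1-\delta)\,\bar v\sum_{t\ge0}\delta^t\min\{1,2^{t+1}/M\}\ \le\ \frac{C\bar v}{N}\sum_{t=0}^K(2\delta)^t .$$

Since the price $1$ earns $1$, we have $U\ge1$.

Now draw $v$ from $\nu$ with probability $\beta=(1-\delta)/(2U)$, and let $v=1$ otherwise. The price $1$ earns $1$ and reveals nothing. From the first date at which a strategy posts another price, its continuation payoff is at most $(1-\beta)\delta+\beta U<1$. Hence $\Pi_\infty=1$, while $E\Pi^*\ge\beta\bar v$. QED

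The threshold $\delta=1/2$ has a simple source. One more period of bisection doubles the chance of being near $v$, and it costs a factor $\delta$. Bisection works because a sale tells the firm on which side the monopoly price lies. With arbitrary demand, the firm no longer has this information.

## II. Arbitrary demand functions

Define

$$\lambda=\max_{n=2,3,\dots}n\delta^{n-1},\qquad\Lambda_m=\sum_{j=0}^m\lambda^j .$$

Then $\lambda=2\delta$ for $\delta\le2/3$, and $\lambda>1$ exactly when $\delta>1/2$. Since $\Lambda_{m+1}\le(1+\lambda)\Lambda_m$, a bounded change in $m$ changes $\Lambda_m$ by a bounded factor.

**Theorem 1:** *For each fixed $\delta\in(0,1)$,*

$$\rho(\delta,H)\asymp\frac{\ln H}{\Lambda_{\log^*H}} .$$

*More precisely, the following hold for all sufficiently large $H$.*

*(a) There is a randomized strategy, depending only on $\delta$ and $H$, whose payoff against every demand function is at least $c\,\Pi^*\Lambda_{\log^*H}/\ln H$.*

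*(b) If $\delta\ge1/2$, there is a prior on $C^\infty$ demand functions under which the only optimal behavior is to charge one price forever, and*

$$E\Pi^*\ge c\,\Pi_\infty\ln H/\Lambda_{\log^*H}.$$

*Each derivative of demand is bounded uniformly over the support of this prior, by a number that may depend on $\delta$ and $H$.*

Part (a) and Lemma 1 give the upper bound on $\rho$. The lower bound follows from part (b) when $\delta\ge1/2$, and from Proposition 1 when $\delta<1/2$. The same examples show that no strategy improves the guarantee in (a) by more than a constant factor.

The strategy in (a) compares $n$ prices, keeps the best, and repeats the comparison in a far smaller window. Suppose that one of the $n$ prices is close to the monopoly price. Either it usually wins the comparison, or fairly profitable prices are so common that the firm does well anyway. Each round thus multiplies the chance of success by about $n$ and takes $n-1$ periods. Each window can be only about the logarithm of the one before, which leaves room for about $\log^*H$ rounds.

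**Proof of (a):** We work with log-prices. Put $\pi(y)=\Pi(e^y)$ on $[0,N]$, $\pi(y)=e^yD(1)$ for $y<0$, and $\pi(y)=0$ for $y>N$. Since demand is non-increasing,

$$\pi(y-z)\ge e^{-z}\pi(y)\quad\text{for all } y\text{ and all } z\ge0. \tag{2}$$

To *test* $y$ is to post the feasible price nearest to $e^y$. A test reveals $\pi(y)$ and earns at least $\pi(y)$.

Choose $n\ge2$ with $n\delta^{n-1}=\lambda$, and set

$$A=2n^2\delta^{1-n},\qquad w_0=1,\qquad W_j=A^{j+2}e^{w_j},\qquad w_{j+1}=w_j+W_j .$$

We define routines that start from a point $x$ that has already been tested.

- Routine $0$ tests $x$ forever.
- Routine $j+1$ sets $z_0=0$ and draws $z_1,\dots,z_{n-1}$ independently and uniformly from $[0,W_j]$. It tests $x+z_1,\dots,x+z_{n-1}$. It then runs routine $j$ from the best of the $n$ points $x+z_i$, breaking ties by index.

Let $\Phi_j(x)$ be the expected discounted sum of $\pi$ over the points tested by routine $j$. After $j(n-1)$ periods the routine rests at a point at least as good as $x$, so

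$$\Phi_j(x)\ge\delta^{j(n-1)}\pi(x). \tag{3}$$

Fix a demand function with $\Pi^*>0$. Scale it so that $\Pi^*=\pi(Y)=1$, where $Y\in[0,N]$. Define the increasing sets $G_j$ and the numbers $S_j$ by

$$G_j=\{x:|x-Y|\le w_j,\ \pi(x)\ge e^{-w_j}\},\qquad S_j=\int_{G_j}\Phi_j(x)\,dx .$$

**Lemma 2:** *$S_j\ge\Lambda_j/4$ for all $j$.*

**Proof of the lemma:** Let $\eta_j=2^{-j-2}$. We show by induction that

$$S_j\ge\tfrac12\Lambda_j\prod_{i<j}(1-\eta_i). \tag{4}$$

This suffices, because the product is at least $1/2$.

By (2), $G_0$ contains $[Y-1,Y]$ and $\int_{G_0}\pi\ge1-1/e>1/2$. Together with (3), this proves (4) for $j=0$. Inequality (2) also gives

$$G_j-z\subset G_{j+1}\quad\text{for }0\le z\le W_j. \tag{5}$$

For the inductive step, consider the set

$$F=\{y:|y-Y|\le w_{j+1},\ \pi(y)\ge e^{-w_j}\}\subset G_{j+1},$$

and let $|F|$ be its Lebesgue measure.

*Case 1: $|F|\ge\eta_jW_j/n$.* By (3) and the choice of $A$,

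$$S_{j+1}\ge|F|\,\delta^{(j+1)(n-1)}e^{-w_j}\ge n^{2j+3}\ge\Lambda_{j+1},$$

where the last step uses $\lambda\le n$.

*Case 2: $|F|<\eta_jW_j/n$.* Fix $u\in G_j$ and two distinct indices $i,l\in\{0,\dots,n-1\}$. The variable $z_l-z_i$ lies in $[-W_j,W_j]$ and has density at most $1/W_j$. If $\pi(u+z_l-z_i)\ge\pi(u)$, then $u+z_l-z_i\in F$. A union bound gives

$$\Pr\{\pi(u+z_l-z_i)<\pi(u)\text{ for all }l\ne i\}\ge1-\eta_j. \tag{6}$$

Counting only the first test and the continuation,

$$\Phi_{j+1}(x)\ge E\pi(x+z_1)+\delta^{n-1}\sum_{i=0}^{n-1}E\big[\Phi_j(x+z_i)\,\mathbf 1\{x+z_i\text{ is strictly best}\}\big].$$

Integrate over $x\in G_{j+1}$. By (5), the first term contributes at least $\int_{G_j}\pi\ge1/2$. In the $i$-th term of the sum, substitute $u=x+z_i$, restrict the integral to $u\in G_j$ by (5), and apply (6). The result is

$$S_{j+1}\ge\tfrac12+\lambda(1-\eta_j)S_j .$$

Since $\Lambda_{j+1}=1+\lambda\Lambda_j$, (4) holds for $j+1$ in both cases. This proves the lemma.

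Now let $m$ be the largest integer with $w_m\le N$. The strategy tests a point $x$ drawn uniformly from $[-N,2N]$ and then runs routine $m$ from $x$. Since $G_m\subset[-N,2N]$, its payoff is at least

$$\frac{(1-\delta)\delta S_m}{3N}\ge\frac{(1-\delta)\delta\Lambda_m}{12N}.$$

It remains to count the rounds. Since $w_j\ge j+1$, we have $w_{j+1}\le2^{Cw_j}$ for some $C\ge2$. The numbers $u_j=2Cw_j\ge4$ then satisfy

$$u_{j+1}\le u_j2^{u_j/2}\le2^{u_j}.$$

As $\ln H<u_{m+1}$, it follows that $m\ge\log^*H-C$. QED

Part (b) is proved in the appendix. We describe the idea here.

**Sketch of the proof of (b):** The candidate prices are the leaves of a tree of height about $\log^*H$. Log-profit at a leaf is a weighted sum of random labels along its path. At every level, the child leading to the best leaf has the largest label among its siblings.

The labels are drawn so that their values reveal almost nothing beyond their ranks. For this we borrow the Pareto mixture of uniform distributions that Ferguson [1989] uses for the game of googol. Gravin, Sun and Tang [2022] study such reductions to ranks in general, and towers of exponentials arise there too, for a different reason.

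Inspecting $n$ siblings then improves the odds by a factor of at most about $n$, and it costs $n-1$ periods. Each level is therefore worth a factor of at most about $\lambda$. Finally, we add a known local peak of profit that is just high enough to deter the search.

The hypothesis of ABJ's Theorem 2, a uniform local bound on the second derivative of profit, holds in this example. So does its conclusion, since the firm rests where the slope of profit is zero. For $\delta\ge1/2$, that conclusion thus does nothing to reduce the order of the worst-case ratio.

We turn to a firm whose horizon $1/(1-\delta)$ is long compared with $\ln H$.

**Theorem 2:** *If $H\ge4$ and $\gamma=(1-\delta)(1+\ln H)\le1$, then*

$$\frac{(1-\delta)\ln H}{24}\ \le\ \rho(\delta,H)-1\ \le\ 65\,(1-\delta)(1+\ln H).$$

**Proof:** The lower bound is (1). For the upper bound we use a one-sided version of the covering method of Evtushenko [1971], with a moving target.

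Fix an optimal strategy and a date $t\ge1$, and write $R=R_t$. Consider the following deviation from date $t$ on. First post the price $1$. After posting $P$, let $R'$ be the best profit observed so far, and set

$$T=2R'-(1-\gamma)R,\qquad P'=T/D(P).$$

If $D(P)=0$ or $P'>H$, return forever to a price that earns $R'$. Otherwise post $P'$ and repeat.

*Duration.* Since $R'\ge R$, we have $T\ge(1+\gamma)R'$, and so $P'/P=T/\Pi(P)\ge1+\gamma$. The sweep therefore lasts

$$k\le1+N/\ln(1+\gamma)\le1+2/(1-\delta)$$

periods. The hypotheses imply $\delta\ge1/2$. Hence $\delta^{1/(1-\delta)}\ge1/4$ and $\delta^k\ge1/32$.

*Cost.* At every step but the last, $R\le T$ gives

$$R-\Pi(P)\le R\,(1-\Pi(P)/T)=R\,(1-P/P')\le R\ln(P'/P).$$

The last step falls short of $R$ by at most $R$. The total shortfall is at most $R(1+N)$.

*Gain.* No price between $P$ and $P'$ earns more than $P'D(P)=T$, and $T$ never decreases. At the end of the sweep, therefore, $\Pi^*\le T$. Equivalently, $R'-R\ge(\Pi^*-(1+\gamma)R)/2$.

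The deviation cannot be profitable, so

$$V_t\ge(1-\gamma)ER_t+\tfrac1{64}\big(E\Pi^*-(1+\gamma)ER_t\big).$$

Let $t\to\infty$ and apply Lemma 1 to obtain $E\Pi^*\le(1+65\gamma)\Pi_\infty$. QED

## III. Conclusion

ABJ's two examples turn out to have very different potential. Fix $\delta>1/2$ and let the price range grow. With identical consumers, the worst ratio of full-information profit to long-run profit grows like a power of $\ln H$, and the exponent tends to zero as $\delta\to1$. With smooth but many-peaked profit, it grows almost like $\ln H$ for every such $\delta$. Patience does protect the firm once $1/(1-\delta)\ge1+\ln H$ (with $H\ge4$). The capitalized value of its expected permanent loss is then at most $65(1+\ln H)$ periods of long-run profit, under every prior.

These are worst-case statements, and the priors that attain them depend on $\delta$ and $H$. Theorem 1 is asymptotic, with constants that depend on $\delta$, so it is not a numerical estimate for realistic price ranges. We have not found one formula valid uniformly in $\delta$ and $H$. We also leave open the worst case for general single-peaked but discontinuous profit functions.

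## Appendix

**Proof of Theorem 1(b):** Since $\delta\ge1/2$, we have $\lambda\ge1$. Thus $n\delta^{n-1}\le\lambda$ for every integer $n\ge1$.

**Step 1: The tree.**

Let $h_0=B_0=0$. For $j\ge1$ define

$$h_j=2^{h_{j-1}},\qquad\alpha_j=\frac{1-\delta^{1/4}}{j^2},\qquad\kappa_j=(1-\alpha_j)^{-2},\qquad b_j=\alpha_j^{-1/\alpha_j},$$

$$a_j=\frac{B_{j-1}+\ln(2^j4^{h_j})}{\alpha_j},\qquad B_j=B_{j-1}+a_jb_j .$$

These numbers depend only on $\delta$. Note that $\kappa_j\le\delta^{-1/2}$ and $\prod_j\kappa_j<\infty$.

Since $j\le h_j$, we have $B_j\le(1+b_j/\alpha_j)(B_{j-1}+3h_j)$. By induction,

$$B_j\le3jh_j\prod_{i\le j}(1+b_i/\alpha_i)\le h_je^{Cj^4}.$$

Now $4^{h_{j-1}}=h_j^2$, and $h_j$ grows like a tower of exponentials. Therefore

$$L=\sum_{j\ge1}(1+B_j)\,4^{-h_{j-1}}<\infty. \tag{7}$$

Put $C_0=2L+5$ and assume that $N\ge4C_0$. Let $m\ge1$ be the least integer with $4^{h_m}\ge N/C_0$. Put $M_j=4^{h_j}$ for $0\le j<m$. Let $M=M_m$ be the largest multiple of $M_{m-1}$ that does not exceed $N/C_0$. Then

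$$\frac N{2C_0}\le M\le\frac N{C_0}\le4^{h_m},\qquad m\le\log^*H+2. \tag{8}$$

The last inequality holds because $h_{m-1}<H$ and $\log^*h_j=j-1$ for $j\ge1$.

Take a rooted tree of height $m$ in which each node of height $j\ge1$ has $M_j/M_{j-1}$ children. A node of height $j$ then has $M_j$ leaves below it. Number the leaves $1,\dots,M$ from left to right.

**Step 2: The labels.**

Each node of height $j\ge1$ gives labels to its children. It uses its own random variable $\xi$, with $\Pr(\xi>s)=s^{-\alpha_j}$ for $s\ge1$. Thus $\Pr(\xi\le b_j)=1-\alpha_j$. There are two kinds of node.

- An *ordinary* node draws $\xi$ and then gives independent labels, uniform on $[0,\min(\xi,b_j)]$.
- A *special* node has one marked child. It draws $\xi$ conditional on $\xi\le b_j$. The marked child gets the label $\xi$. The other children get independent labels, uniform on $[0,(1-\alpha_j)\xi]$.

Given their kinds and marks, the nodes act independently. Under the law $Q_0$, all nodes are ordinary. For a leaf $\ell$, the law $Q_\ell$ makes the ancestors of $\ell$ special, with marks leading to $\ell$, and all other nodes ordinary. Under $Q$, the leaf $\ell$ is uniform and the labels are drawn from $Q_\ell$.

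*Claim.* Fix $n\ge1$ children of a node of height $j$. The joint density of their labels at a special node is at most their joint density at an ordinary node multiplied by

$$\begin{cases}\kappa_j^n&\text{if the marked child is not among them,}\\ n\kappa_j^n&\text{if it is.}\end{cases} \tag{9}$$

*Proof:* Drop the index $j$. Take a vector of labels in $[0,b]^n$ with largest entry $z$. Its ordinary density is

$$f=E[\min(\xi,b)^{-n};\ \xi\ge z]\ \ge\ E[\xi^{-n};\ \xi\ge z].$$

If the marked child is absent, the special density is

$$(1-\alpha)^{-n-1}E[\xi^{-n};\ z/(1-\alpha)\le\xi\le b]\ \le\ \kappa^nf .$$

If the marked child is present, the special density is zero unless that child has the label $z$ and $z\ge1$. In that case it is at most $(1-\alpha)^{-n}\alpha z^{-n-\alpha}$, while $f\ge\alpha z^{-n-\alpha}/(n+\alpha)$. The ratio is at most

$$(n+\alpha)(1-\alpha)^{-n}\le n(1-\alpha)^{-n-1}\le n\kappa^n.\qquad\square$$

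**Step 3: The leaf $\ell$ is hard to find.**

A *searcher* is a pure strategy that picks leaves $x_0,x_1,\dots$. After each pick, it sees all the labels on the path to that leaf. Let $\tau$ be the first date with $x_t=\ell$, and set $\delta^\infty=0$.

*Claim.* Every searcher satisfies

$$E_Q\,\delta^\tau\le C\Lambda_m/M. \tag{10}$$

*Proof:* Suppose that $t\ge1$ and that $x_t$ has not been picked before. Say that date $t$ has *type* $j$ if $j$ is the height of the lowest ancestor that $x_t$ shares with an earlier pick.

Fix a sequence of leaves $(x_0,\dots,x_t)$ in which $t$ is the $r$-th date of type $j$. For $i\ge j$, consider the ancestor of $x_t$ at height $i$. Let $n_i\ge1$ be the number of its children whose labels are seen before date $t$. Each of these children, except the first, was first seen at a date of type $i$. Therefore

$$n_j\le r,\qquad t\ge r+\sum_{i>j}(n_i-1). \tag{11}$$

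Let $\mathcal E$ be the event that the searcher picks this sequence. It depends only on the labels along the paths to $x_0,\dots,x_{t-1}$. The laws $Q_{x_t}$ and $Q_0$ differ only at the ancestors of $x_t$. At heights above $j$, the labels in question include that of the marked child. At height $j$ they do not. Ancestors of height below $j$ supply none of these labels. By (9) and (11),

$$\delta^tQ_{x_t}(\mathcal E)\le(\delta\kappa_j)^r\prod_{i>j}\big(n_i\delta^{n_i-1}\kappa_i^{n_i}\big)\,Q_0(\mathcal E).$$

Choose $n_0$ such that $n\delta^{n/2-1}\le1$ for all $n>n_0$. The $i$-th factor of the product is then at most $\lambda\kappa_i^{n_0}$, whatever $n_i$ is. Since $\prod_i\kappa_i<\infty$ and $\delta\kappa_j\le\delta^{1/2}$,

$$\delta^tQ_{x_t}(\mathcal E)\le C\delta^{r/2}\lambda^{m-j}Q_0(\mathcal E).$$

For given $j$ and $r$, the events $\mathcal E$ belonging to different sequences are disjoint, because a play has at most one $r$-th date of type $j$. Summing over all sequences, and adding the term for $\tau=0$, gives

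$$E_Q\,\delta^\tau\le\frac1M\Big(1+C\sum_{j=1}^m\sum_{r\ge1}\delta^{r/2}\lambda^{m-j}\Big)\le\frac{C\Lambda_m}M.\qquad\square$$

**Step 4: The other leaves are worth little.**

For a leaf $x$, let $X_j(x)$ be the label that its ancestor of height $j$ gives to the child leading to $x$. Define

$$Z(x)=\exp\sum_{j=1}^ma_jX_j(x)\ \in[1,e^{B_m}].$$

*Claim.* Every searcher satisfies

$$(1-\delta)\,E_Q\sum_{t\ge0}\delta^t\,\frac{Z(x_t)}{Z(\ell)}\le2E_Q\,\delta^\tau. \tag{12}$$

*Proof:* Suppose that the lowest common ancestor of $x$ and $\ell$ has height $j\ge1$. Then $X_i(x)=X_i(\ell)$ for $i>j$, and $X_j(\ell)-X_j(x)\ge\alpha_j$. The levels below $j$ favor $x$ by at most $B_{j-1}$ in the exponent. Hence

$$Z(x)/Z(\ell)\le\exp(B_{j-1}-\alpha_ja_j)=2^{-j}4^{-h_j}\le2^{-j}/M_j .$$

Let $u$ be the ancestor of $\ell$ at height $j$, and let $\tau_j$ be the first date at which the searcher picks a leaf below $u$. Along every play,

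$$(1-\delta)\sum_t\delta^t\,\frac{Z(x_t)}{Z(\ell)}\le\delta^\tau+\sum_{j=1}^m2^{-j}\,\frac{\delta^{\tau_j}}{M_j}.$$

Before $\tau_j$, the searcher sees only labels given by nodes outside the subtree rooted at $u$. Their joint law is the same for all $M_j$ positions of $\ell$ below $u$. So, given $\tau_j=t<\infty$, the pick $x_t$ equals $\ell$ with probability $1/M_j$. It follows that $E_Q\,\delta^{\tau_j}/M_j\le E_Q\,\delta^\tau$, which gives (12). □

Now define the prior $\mu$ by

$$d\mu=\frac{\bar Z}{Z(\ell)}\,dQ,\qquad\bar Z=\frac1{E_Q[1/Z(\ell)]}.$$

Then $E_\mu Z(\ell)=\bar Z$. By (10) and (12), every searcher satisfies

$$(1-\delta)\,E_\mu\sum_t\delta^tZ(x_t)\le U,\qquad\text{where } U=C\bar Z\Lambda_m/M. \tag{13}$$

Since $Z\ge1$, we have $U\ge1$. Put $R=6U/(1-\delta)$.

**Step 5: The demand functions.**

Place the leaves at log-prices $y_1<\dots<y_M$. Set $y_1=4+B_m$. If the lowest common ancestor of leaves $i$ and $i+1$ has height $j$, set

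$$y_{i+1}=y_i+1+B_j,\qquad J_i=\exp\sum_{k>j}a_kX_k(i).$$

The number $J_i$ can be computed from the labels of either leaf, and

$$J_i\le Z(i),\qquad J_i\le Z(i+1)\le e^{B_j}J_i. \tag{14}$$

Fewer than $M/M_{j-1}$ pairs of consecutive leaves have their lowest common ancestor at height $j$. Also $B_m\le LM$ by (7). Hence (7) and (8) give

$$y_M+1\le5+2LM\le N,$$

so all these prices are feasible.

We now define $d(y)=D(e^y)$. On $[0,2]$, let $d=Rg$, where $g$ is obtained by slightly rounding the corner of $\max\{(2-y)/e,\ e^{-4}\}$. We take $g$ to be $C^\infty$, non-increasing and equal to $e^{-4}$ near $2$, with $e^yg(y)$ having its unique maximum, equal to $1$, at $y=1$.

Fix a non-increasing $C^\infty$ function $\chi$ on $[0,1/2]$ that equals $1$ near $0$ and $0$ near $1/2$. Say that $d$ *slides* from $q$ to $q'$ on $[s,s+1/2]$ if $d(y)=q'+(q-q')\chi(y-s)$ there. Let $d$ slide

- from $Re^{-4}$ to $Z(1)e^{-y_1}$ on $[2,5/2]$;
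- from $Z(i)e^{-y_i}$ to $J_ie^{-y_i}$ on $[y_i,y_i+1/2]$, for $i<M$;
- from $J_ie^{-y_i}$ to $Z(i+1)e^{-y_{i+1}}$ on $[y_i+1/2,y_i+1]$, for $i<M$;
- from $Z(M)e^{-y_M}$ to $0$ on $[y_M,y_M+1/2]$.

Between slides, and after the last one, $d$ is constant.

Every slide is non-increasing, by (14) and because $Z(1)e^{-y_1}\le e^{-4}\le Re^{-4}$. Thus $D$ is non-increasing and $C^\infty$. The labels are bounded, so each derivative of $D$ is bounded uniformly over the support of $\mu$. Profit at $y_i$ equals $Z(i)$, and so $E_\mu\Pi^*\ge\bar Z$.

Attach each log-price $y>2$ to the first leaf $i$ with $y\le y_i+1/2$, or to leaf $M$ if there is none. The construction and (14) give two properties:

(i) $d(y)$ is determined by $y$ and the labels on the path to the attached leaf $i$.

(ii) Profit at $y$ is at most $R/2+eZ(i)$.

The term $R/2$ in (ii) covers the first slide, on which profit is at most $Re^{-3/2}$.

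**Step 6: The firm never experiments.**

Log-prices in $[0,2]$ reveal nothing. They earn at most $R$, with equality only at $y=1$.

Consider a pure strategy that eventually posts a log-price above $2$. The first date at which it does so is deterministic, and its belief at that date is still $\mu$. From that date on, replace each log-price above $2$ by its attached leaf, and every other log-price by leaf $1$. By (i), the labels seen in this way suffice to reproduce the firm's observations, so this defines a searcher. By (ii) and (13), the firm's continuation payoff is at most

$$(1-\delta)\frac R2+\delta R+eU=R-(3-e)U<R .$$

The only optimal behavior is therefore to post the log-price $1$ forever, and $\Pi_\infty=R$. Using (8),

$$\frac{E_\mu\Pi^*}{\Pi_\infty}\ \ge\ \frac{\bar Z}R\ =\ \frac{(1-\delta)M}{6C\Lambda_m}\ \ge\ c\,\frac{\ln H}{\Lambda_{\log^*H}}.$$

QED
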